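# Spreading targeted offers over time in direct marketing: Exact and asymptotically tight bounds on the number of waves

Claude

*Autonomous unpublished manuscript*

**Keywords:** Direct marketing campaign; Contact limits; Worst-case analysis; Local search; Defective colouring

## Abstract

This paper asks how many successive waves a firm needs in order to promote all of its products when clients accept few offers at a time. Each product has a fixed list of clients, has its own additive values for them, and is placed in one wave. A client is on at most $\Delta$ lists and accepts $M<\Delta$ offers per wave. Contested offers may be allotted by lottery, and no product may lose more than a fraction $\delta$ of its expected value.

For $M=1$ and $\delta<1/2$, we show that the worst-case number of waves is exactly $\lceil(\Delta-1)/(2\delta)\rceil$. For arbitrary $M$ we determine this number, up to rounding, within a bounded factor that tends to 1 as $M$ grows.

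The algorithm behind the second result also colours any $(k+1)$-uniform hypergraph of maximum degree $\Gamma\ge1$ with $\lceil(3(k+1)^2\Gamma/(d+1))^{1/k}\rceil$ colours, so that each vertex lies in at most $d$ monochromatic edges. This replaces the constant 100 in a theorem of Girão, Illingworth, Scott and Wood by one that tends to the optimal value 1 as $k$ grows, and removes their assumption of a large degree.

## 1. Introduction

A firm that runs a direct-marketing campaign must decide which products to offer to which clients. Talla Nobibon, Leus and Spieksma [12] model this decision with a budget and a minimum-quantity commitment per product, a hurdle rate on the return on investment, and a limit on the number of offers per client. In their set-covering formulation, a column is a list of clients that one business unit could address. The units compete because attractive clients appear on several lists, and the model settles this competition within one campaign, possibly by leaving products out.

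A firm can also promote its products at different times. Multiple time buckets are mentioned as future work in [12], and Delanote et al. [3] give an optimization model for annual planning. We study a more basic question, which does not seem to have been asked: *if every business unit chooses its own list, how many waves are needed before all of them can be nearly satisfied?*

Full satisfaction is too much to ask. With one offer per wave and a common client for every two products, each product needs its own wave, although no client is on more than two lists. Satisfaction on average is easy, since a random timetable has a small expected loss. Such a timetable can still ruin an individual product, and minimum quantities are owed product by product. We therefore look for one timetable that protects every product.

The closest earlier results concern defective colourings, in which each vertex may lie in a limited number of monochromatic edges. For graphs, the local-search argument of Lovász [8] gives the sharp bound. It answers our question for one offer per wave if each product values all its clients equally. It does not apply directly when two products value a shared client differently. Majority colourings of digraphs handle such asymmetry by reweighting the vertices, at the cost of a factor of about two [5].

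For $(k+1)$-uniform hypergraphs, the best bound known to us is due to Girão et al. [4]. They show that $100(\Gamma/(d+1))^{1/k}$ colours leave at most $d$ monochromatic edges at each vertex, provided that the degree bound satisfies $\Gamma\ge\max\{d+1,50^{100k^4}\}$.

We obtain four results:

1. The exact worst-case number of waves for one offer per wave, with arbitrary additive values, lotteries allowed, and a tolerance below $1/2$.
2. Bounds for every contact limit $M$ that agree, up to rounding, within a factor $1+O(\sqrt{\log M/M})$ as $M$ grows.
3. An algorithmic strengthening of the theorem of [4], valid for all degrees, with a constant that is asymptotically optimal in $k$.
4. A timetable in which every wave meets all constraints of [12] exactly, provided that each list has some margin over its minimum quantity and the hurdle rate.

Section 2 defines the problem and gives the lower bounds. Section 3 treats one offer per wave and Section 4 treats general limits. Section 5 returns to the business constraints, and Section 6 concludes. The longer proofs are in the appendices.

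## 2. Basic formulation

There are $m$ clients and $n$ products. Product $j$ has a list $S_j$ and a value $v_{ij}>0$ for each $i\in S_j$, scaled so that $\sum_{i\in S_j}v_{ij}=1$. For example, $v_{ij}$ may be the share of the product's expected revenue that comes from client $i$. Values do not depend on the wave. Client $i$ is on $\Delta_i$ lists and accepts $M_i\ge1$ offers in each wave. We write $a^+=\max\{a,0\}$.

**Definition 1.** A *schedule with $T$ waves* consists of a wave $\tau(j)\in\{1,\dots,T\}$ for each product and numbers $x_{ij}\in[0,1]$ for $i\in S_j$, such that

$$\sum_{j:\ i\in S_j,\ \tau(j)=t}x_{ij}\le M_i,\qquad i=1,\dots,m,\quad t=1,\dots,T. \tag{1}$$

The schedule is *integral* if all $x_{ij}$ are 0 or 1. The *loss* of product $j$ is

$$L_j=\sum_{i\in S_j}v_{ij}(1-x_{ij}). \tag{2}$$

For fixed $\tau$, the feasible vectors $x$ form an integral polytope. A fractional $x$ can therefore be carried out by a lottery that never exceeds a contact limit. The timetable $\tau$ is deterministic, so (2) does not average over timetables.

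For integers $\Delta>M\ge1$ and $0<\delta<1$, let $W(\Delta,M,\delta)$ be the least $T$ such that every instance with all $\Delta_i\le\Delta$ and all $M_i\ge M$ has a schedule with $T$ waves and all $L_j\le\delta$. The numbers of clients and products are unrestricted.

Our benchmark is a uniformly random timetable with fair lotteries. At a client on $\Delta$ lists, a product then meets $Y\sim\mathrm{Bin}(\Delta-1,1/T)$ rivals in its wave and loses the client with probability

$$\lambda(T)=\mathbb E\left[\left(1-\frac{M}{Y+1}\right)^{+}\right]. \tag{3}$$

Let $T_0=T_0(\Delta,M,\delta)$ be the least positive integer with $\lambda(T_0)\le\delta$. For fixed $\Delta$ and $M$, the term $Y=M$ dominates (3) as $T$ grows, so

$$T_0\sim\left(\frac{1}{(M+1)\delta}\binom{\Delta-1}{M}\right)^{1/M}\qquad\text{as }\delta\to0. \tag{4}$$

**Proposition 1.** *For all parameters, $W(\Delta,M,\delta)\ge T_0$. If $\delta<1/2$, then also $W(\Delta,1,\delta)\ge\lceil(\Delta-1)/(2\delta)\rceil$.*

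**Proof.** Given in Appendix A. □

## 3. One offer per wave

Let $\rho_j=\sum_{i\in S_j}v_{ij}(\Delta_i-1)$ be the average number of rivals of product $j$. A greedy rule achieves $L_j\le\rho_j/T$: insert the products one at a time, each in the wave where its predecessors have taken the least of its value. The lower bound asks for half of this loss.

Splitting contested clients equally does not achieve it. Take $2s+1$ products with one client for each pair, and orient the pairs as a regular tournament. Let each product spread almost all its value evenly over its $s$ outgoing pairs. With $T=2s$ waves two products must meet, and an equal split costs one of them almost $1/T$, while $\rho_j=1$.

### 3.1. Balanced bids

Give product $j$ a positive multiplier $\alpha_j$ and let it bid $a_{ij}=\alpha_jv_{ij}$ for client $i$. Offers are allotted in proportion to the bids. Two rivals then inflict the same loss on each other, when losses are measured in bids. Accordingly, define

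$$h_{jl}=\sum_{i\in S_j\cap S_l}\frac{a_{ij}a_{il}}{a_{ij}+a_{il}},\qquad H_j=\sum_{l\ne j}h_{jl},\qquad \Phi(\tau)=\sum_{j<l:\ \tau(j)=\tau(l)}h_{jl}.$$

The symmetry $h_{jl}=h_{lj}$ makes the local search of [8] available. The multipliers are chosen first, so that every product wins at least about half of the value at stake in its pairwise contests. The algorithm has an accuracy parameter $\eta\in(0,1]$.

**Algorithm 1**

1. Set $\alpha_j:=1$ for all $j$.
2. While $H_j>\alpha_j(\rho_j/2+\eta)$ for some $j$, increase that $\alpha_j$ by 1.
3. Start from any timetable $\tau$. While moving one product to another wave lowers $\Phi$ by more than $\eta$, make such a move.
4. Set $x_{ij}:=a_{ij}\big/\sum_{l:\ i\in S_l,\ \tau(l)=\tau(j)}a_{il}$.

### 3.2. The exact bound

**Proposition 2.** *For every instance and every $T\ge1$, there is a schedule with $T$ waves, using at most one offer per client and wave, in which*

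$$L_j\le\frac{\rho_j}{2T},\qquad j=1,\dots,n.$$

*For rational data, Algorithm 1 attains these bounds within an additive $2\eta$, in time polynomial in the input size and $1/\eta$.*

**Proof.** Given in Appendix B. □

Since $\rho_j\le\Delta-1$, Propositions 1 and 2 match.

**Corollary 1.** *For $\Delta\ge2$ and $0<\delta<1/2$,*

$$W(\Delta,1,\delta)=\left\lceil\frac{\Delta-1}{2\delta}\right\rceil .$$

Lotteries can be avoided at the cost of one client per product. Bezáková and Dani [2] show that, for nonnegative additive values, a fractional allocation can be made integral in polynomial time while each agent loses at most its largest value for a single item. Applied in each wave, this adds at most $\max_i v_{ij}$ to $L_j$. Some such term is necessary. With $T+1$ products, one client per pair, equal values and $M_i=1$, every integral schedule has a loss of at least $1/T$.

## 4. Several offers per wave

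When $M\ge2$, an offer is lost only if at least $M+1$ products meet. By (4), one may hope that order $\delta^{-1/M}$ waves suffice. We reach this order through a colouring lemma in which the colours represent waves.

### 4.1. A backtracking algorithm

Fix an integer $k\ge1$, an ordered set of $n$ vertices, and a finite family of *conflicts*. A conflict $e$ consists of a set $V_e$ of $k+1$ vertices, a *payer* $u_e\in V_e$, and a weight $w_e\ge0$. Different conflicts may have the same vertex set.

Under a partial colouring $\sigma$, a conflict is *monochromatic* if all its vertices are coloured and have the same colour. The *load* $\ell_u(\sigma)$ is the total weight of the monochromatic conflicts with payer $u$. Put

$$\omega(\sigma)=\prod_u\bigl(1-\ell_u(\sigma)\bigr)^+. \tag{5}$$

Thus $0\le\omega(\sigma)\le1$, and $\omega(\sigma)>0$ exactly when all loads are below 1. We write $\sigma-e$ for the result of erasing the colours on $V_e$.

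**Algorithm 2**

Start with the empty colouring $\sigma$, and repeat the following steps until all vertices are coloured.

1. Let $v$ be the first uncoloured vertex. Extend $\sigma$ to $\hat\sigma$ by giving $v$ a uniformly random colour from $\{1,\dots,T\}$.
2. List the conflicts $e_1,\dots,e_s$ that contain $v$ and are monochromatic under $\hat\sigma$. Add their weights to the loads one at a time, and let $\omega_a$ be the product (5) after $a$ additions. Then $\omega(\sigma)=\omega_0\ge\dots\ge\omega_s=\omega(\hat\sigma)$.
3. Draw one of the following outcomes.
   - With probability $\omega_s/\omega_0$, *keep* the colour: $\sigma:=\hat\sigma$.
   - For $a=1,\dots,s$, with probability $(\omega_{a-1}-\omega_a)/\omega_0$, *erase* $e_a$: $\sigma:=\hat\sigma-e_a$.

Colouring at random and erasing a violation is a known scheme [6], inspired by [9]. It is related to the counting method of [10, 13], and general backtracking algorithms are analysed with weights on their states in [1]. The additional ingredient here is the product (5). It lets the algorithm erase a single conflict, at random and usually before any limit is reached, so that no concentration estimate for the loads is needed.

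**Lemma 1.** *Suppose that the conflicts containing any one vertex have total weight at most $D$. If $T$ is a positive integer with $T^k\ge3(k+1)D$, then Algorithm 2 stops after at most $33n$ iterations in expectation, and all loads in its output are below 1.*

**Proof.** Given in Appendix C. □

**Corollary 2.** *Let $k\ge1$ and $d\ge0$ be integers. Every $(k+1)$-uniform hypergraph of maximum degree $\Gamma\ge1$, with parallel edges allowed, has a colouring with*

$$\left\lceil\left(\frac{3(k+1)^2\,\Gamma}{d+1}\right)^{1/k}\right\rceil$$

*colours in which each vertex lies in at most $d$ monochromatic edges. It can be found in expected polynomial time.*

**Proof.** Replace each edge by $k+1$ conflicts of weight $1/(d+1)$, one for each choice of payer. Apply Lemma 1 with $D=(k+1)\Gamma/(d+1)$. □

The constant $(3(k+1)^2)^{1/k}$ is below 5.2 for $k\ge2$ and tends to 1. No constant below 1 is possible. Indeed, take the complete $(k+1)$-uniform hypergraph on $qT$ vertices and $d+1=\binom{q-1}{k}$. Then $T$ colours do not suffice, while $(\Gamma/(d+1))^{1/k}\to T$ as $q\to\infty$.

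### 4.2. The number of waves

Rank the products that list client $i$ by decreasing $v_{ij}$, breaking ties by index. In each wave, the client receives the $M_i$ highest-ranked offers, or all offers if there are fewer.

**Proposition 3.** *Let $k$ be an integer with $1\le k\le\min_iM_i$, and put*

$$D_k=\max_j\sum_{i\in S_j}v_{ij}\binom{\Delta_i-1}{k}\Big/\binom{M_i}{k}.$$

*If $T$ is a positive integer with $T^k\ge3(k+1)D_k/\delta$, then there is an integral schedule with $T$ waves and all $L_j<\delta$. For rational data, it can be found in expected polynomial time.*

**Proof.** Given in Appendix D. □

The choice $k=M$ gives the order $\delta^{-1/M}$. Smaller values of $k$ are better when $M$ is large and $\delta$ is moderate. This use of small subsets to witness a large count comes from [11] and also underlies partial resampling [7]. A suitable $k$ nearly meets the lower bound for all parameters.

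**Proposition 4.** *For all $\Delta>M\ge1$ and $0<\delta<1$,*

$$T_0\le W(\Delta,M,\delta)\le\lceil\kappa_MT_0\rceil,\qquad\text{where}\quad \kappa_M=\min_{K\in\{1,\dots,M\}}\frac{M+1}{M-K+1}\bigl(3(M+1)^3\bigr)^{1/K}.$$

*The factor satisfies $\kappa_M=1+O(\sqrt{\log M/M})$ as $M\to\infty$, and is therefore bounded by an absolute constant. If $\delta\le1/(M+1)$, integral schedules attain the upper bound.*

**Proof.** Given in Appendix E. □

For large contact limits, the worst-case number of waves that protects every product is thus asymptotically the number at which a random timetable is acceptable on average, up to rounding.

## 5. Extensions

We first restore the business constraints of [12]. An offer has expected revenue $p_{ij}\ge0$ and cost $c_{ij}\ge0$. Product $j$ has fixed cost $f_j$, budget $B_j$ and minimum quantity $O_j$, and the hurdle rate is $R\ge0$. Write

$$P_j=\sum_{i\in S_j}p_{ij},\qquad C_j=\sum_{i\in S_j}c_{ij}.$$

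We say that a list with $P_j>0$ *has margin $\delta$* if

$$C_j\le B_j,\qquad (1-\delta)|S_j|\ge O_j,\qquad (1-\delta)P_j\ge(1+R)(C_j+f_j).$$

**Proposition 5.** *Suppose that every list has margin $\delta\in(0,1)$, that all $M_i\ge M$, and that all $\Delta_i\le\Delta$, where $\Delta>M$. In expected polynomial time, one can find an integral schedule with*

$$\left\lceil\left(\frac{6(M+1)}{\delta}\binom{\Delta-1}{M}\right)^{1/M}\right\rceil$$

*waves in which each product keeps at least $(1-\delta)P_j$ of its revenue. Every wave satisfies the contact limits, budgets, minimum quantities and hurdle rate exactly.*

**Proof.** Apply Proposition 3 with $k=M$, tolerance $\delta/2$, and $v_{ij}=\frac12(1/|S_j|+p_{ij}/P_j)$. Each product loses less than a fraction $\delta$ of its clients and less than a fraction $\delta$ of its revenue. Its cost does not rise. Each product therefore meets its budget, its minimum quantity and the hurdle rate. Summing the hurdle inequalities over a wave gives the hurdle constraint for that wave. □

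A second extension concerns seasonal products. Propositions 2, 3 and 5 remain valid if each product must be placed in one of its own $T$ admissible periods of a longer calendar. Both algorithms then use admissible periods only. The averaging in Appendix B runs over those $T$ periods. In Appendix C, the vertices of a conflict have at most $T$ colours in common, which is all that the argument needs.

## 6. Summary and conclusions

For fixed lists and a positive tolerance, the number of waves needed to protect every product is bounded independently of the numbers of clients and products. With lotteries allowed, we determined its worst case exactly for $M=1$ and $\delta<1/2$. For all other parameters we determined it, up to rounding, within a factor that tends to 1 with $M$.

The exact value for $M\ge2$ remains open, and it is not always $T_0$. For $\Delta=3$, $M=2$ and $\delta=1/12$ we have $T_0=2$. Now take the points of the Fano plane as products and its lines as equally valued clients. Any timetable with two waves has a monochromatic line, and one of its three products loses at least $1/9$. Our bounds also concern the worst case only. Approximating the least number of waves for a given instance is a separate problem.

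## Appendix A. Proof of Proposition 1

The *complete instance* on $n\ge\Delta$ products has one client for each set of $\Delta$ products. That client is on exactly those lists and has limit $M$. All values equal $1/\binom{n-1}{\Delta-1}$.

For the first bound, let $T<T_0$, so that $\lambda(T)>\delta$, and take $n=qT$. In any schedule, some wave contains a set $Q$ of $q$ products. If a client is on $b\ge1$ lists of $Q$, then by (1) the sum of $1-x_{ij}$ over these lists is at least

$$(b-M)^+=b\,(1-M/b)^+.$$

Summing over the clients gives

$$\frac1q\sum_{j\in Q}L_j\ge\mathbb E\left[\left(1-\frac{M}{Y_q+1}\right)^+\right].$$

Here $Y_q$ is the number of marked objects among $\Delta-1$ drawn without replacement from $qT-1$ objects, of which $q-1$ are marked. As $q\to\infty$, the right-hand side tends to $\lambda(T)$. For large $q$, every schedule therefore has a loss above $\delta$.

For the second bound, let $M=1$ and $T=\lceil(\Delta-1)/(2\delta)\rceil-1$. Since $\delta<1/2$, we have $T\ge\Delta-1$, so we may take $n=T+1$. With at most $T$ waves, two products share a wave. Their common clients carry a fraction

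$$\binom{n-2}{\Delta-2}\Big/\binom{n-1}{\Delta-1}=\frac{\Delta-1}{T}$$

of the value of each. Their losses thus sum to at least $(\Delta-1)/T>2\delta$. □

## Appendix B. Proof of Proposition 2

*The multipliers.* For positive $a$ and $b$, the function $ab/(a+b)$ is increasing in both arguments and is at most $(a+b)/4$. Hence each $H_j$ is nondecreasing in every multiplier, and

$$\sum_jH_j\le\frac12\sum_j\sum_{i\in S_j}a_{ij}(\Delta_i-1)=\frac12\sum_j\alpha_j\rho_j. \tag{6}$$

Throughout step 2 we have

$$H_j\ge(\alpha_j-1)(\rho_j/2+\eta),\qquad j=1,\dots,n. \tag{7}$$

This holds initially. When $\alpha_j$ is raised, the test in step 2 and monotonicity give (7) for $j$, and monotonicity preserves it for the other products. Summing (7) and using (6) yields

$$\eta\sum_j(\alpha_j-1)\le\frac12\sum_j\rho_j\le\frac{n^2}{2}.$$

Step 2 therefore ends after at most $n^2/(2\eta)$ increases, with $H_j\le\alpha_j(\rho_j/2+\eta)$ for all $j$.

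*The timetable.* By (6), $0\le\Phi\le\frac12\sum_jH_j=O(n^3/\eta)$. Step 3 thus makes $O(n^3/\eta^2)$ moves.

Fix $j$. The sums $\sum_{l\ne j:\,\tau(l)=t}h_{jl}$ for $t=1,\dots,T$ add up to $H_j$, so one of them is at most $H_j/T$. Moving $j$ changes $\Phi$ by the difference of two such sums. At termination, therefore,

$$\sum_{l\ne j:\ \tau(l)=\tau(j)}h_{jl}\le\frac{H_j}{T}+\eta\le\alpha_j\left(\frac{\rho_j}{2T}+2\eta\right). \tag{8}$$

*The offers.* Step 4 satisfies (1) with right-hand side 1. Moreover,

$$1-x_{ij}\le\sum_{l\ne j:\ i\in S_l,\ \tau(l)=\tau(j)}\frac{a_{il}}{a_{ij}+a_{il}}.$$

Multiply by $a_{ij}$ and sum over $i\in S_j$. This bounds $\alpha_jL_j$ by the left-hand side of (8), so $L_j\le\rho_j/(2T)+2\eta$. For rational input, all numbers computed have polynomial encoding length.

Finally, the set of schedules with one offer per client and wave is compact, and the losses are continuous on it. Letting $\eta\to0$ proves the exact statement. □

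## Appendix C. Proof of Lemma 1

The algorithm maintains $\omega(\sigma)>0$. A colouring with $\omega(\hat\sigma)=0$ is never kept, and an erasure produces a restriction of $\sigma$. Any output therefore has all loads below 1. It remains to bound the number of iterations. We may assume $k+1\le n$, since otherwise there are no conflicts.

*One erasure.* Consider the addition of $e=e_a$ in step 2. Only the factor of $u_e$ in (5) changes, and it falls by at most $w_e$. Each other factor is at most its value under $\sigma$, and hence at most its value under the restriction $\hat\sigma-e$. The factor of $u_e$ under $\hat\sigma-e$ is 1, because $u_e$ is uncoloured there. Consequently,

$$\Pr[\,e\text{ is erased}\mid\sigma,\hat\sigma\,]\le w_e\,\frac{\omega(\hat\sigma-e)}{\omega(\sigma)}. \tag{9}$$

We use no other property of the erasure probabilities.

*Records.* The *record* of a run lists, for each iteration, either the word "keep" or the erased conflict. It contains no colours. A record $\Lambda$ determines the set $U(\Lambda)$ of coloured vertices, and hence the next vertex to be coloured. Let $q(\Lambda)$ be the product of $w_eT^{-k}$ over its erasures, with repetitions.

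We claim that for every record $\Lambda$ of length $s$ and every colouring $\sigma$ of $U=U(\Lambda)$,

$$\Pr[\text{after $s$ iterations the record is }\Lambda\text{ and the colouring is }\sigma]\le q(\Lambda)\,T^{-|U|}\,\omega(\sigma). \tag{10}$$

This holds for $s=0$. Assume it for $\Lambda$, let $v$ be the next vertex, and extend the record by one entry. Predecessors with $\omega(\sigma)=0$ have probability zero and can be ignored.

If the entry is "keep", the new colouring $\hat\sigma$ determines both $\sigma$ and the colour drawn. Its probability is at most

$$q(\Lambda)T^{-|U|}\omega(\sigma)\cdot\frac1T\cdot\frac{\omega(\hat\sigma)}{\omega(\sigma)}=q(\Lambda)T^{-(|U|+1)}\omega(\hat\sigma).$$

If the entry is a conflict $e$, the new colouring $\sigma'$ has $|U|-k$ coloured vertices. The pair $(\sigma,\hat\sigma)$ is determined by $\sigma'$ and the common colour of $V_e$, so there are at most $T$ such pairs. By (9), the probability is at most

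$$T\cdot q(\Lambda)T^{-|U|}\cdot\frac1T\cdot w_e\,\omega(\sigma')=\bigl(q(\Lambda)w_eT^{-k}\bigr)\,T^{-(|U|-k)}\,\omega(\sigma').$$

This proves (10). Summing over the $T^{|U|}$ colourings and using $\omega\le1$ shows that $\Lambda$ occurs with probability at most $q(\Lambda)$.

*Termination.* Put $y=k/(k+1)$. Let $Z_s$ be the sum of $q(\Lambda)y^{|U(\Lambda)|}$ over the possible records of length $s$ after which the algorithm has not stopped. Then $Z_0=1$.

Appending "keep" multiplies a term by $y$. Appending a conflict $e$ multiplies it by $w_eT^{-k}y^{-k}$, and $e$ must contain the next vertex. Since $y^{-k}=(1+1/k)^k<2.72$,

$$Z_{s+1}\le\left(\frac{k}{k+1}+\frac{2.72}{3(k+1)}\right)Z_s\le\beta Z_s,\qquad\text{where }\beta=1-\frac1{11(k+1)}.$$

The probability of more than $s$ iterations is thus at most $y^{-n}Z_s\le y^{-n}\beta^s$. Also,

$$y^{-n}\beta^{22n}\le\exp\left(\frac nk-\frac{2n}{k+1}\right)\le1.$$

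The expected number of iterations is therefore at most $22n+1/(1-\beta)=22n+11(k+1)\le33n$. □

## Appendix D. Proof of Proposition 3

Take the products as vertices. For each client $i$ and each set of $k+1$ products that list $i$, create a conflict. Its payer is the member $u$ ranked lowest at $i$, and its weight is

$$\frac{v_{iu}}{\delta\binom{M_i}{k}}.$$

A product $j$ belongs to $\binom{\Delta_i-1}{k}$ conflicts of client $i\in S_j$, and $v_{iu}\le v_{ij}$ in each of them. The conflicts containing $j$ therefore have total weight at most $D_k/\delta$. Lemma 1 gives a timetable with all loads below 1.

Suppose that $j$ loses client $i$. Then at least $M_i$ products in its wave are ranked above it at $i$. Any $k$ of them form, together with $j$, a monochromatic conflict paid by $j$. These conflicts contribute at least $v_{ij}/\delta$ to the load of $j$. Summing over the lost clients gives $L_j/\delta\le\ell_j<1$.

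When $k$ is part of the input, the conflicts need not be listed. For a coloured product $u$, let $b_{iu}$ be the number of products in its wave that are ranked above it at $i$. Then

$$\ell_u=\frac1\delta\sum_{i\in S_u}v_{iu}\binom{b_{iu}}{k}\Big/\binom{M_i}{k}.$$

In step 2 of Algorithm 2, group the new conflicts by client and payer. With $b_{iu}$ evaluated under $\hat\sigma$, a nonempty group has $\binom{b_{iu}}{k}$ members if $u=v$, and $\binom{b_{iu}-1}{k-1}$ otherwise. Add the groups one at a time. For an erasure, choose a group with probability equal to the decrease it causes in (5), divided by $\omega_0$, and then choose a uniformly random member.

All members of a group have the same weight and change the same factor, so (9) still holds. Each iteration now takes expected polynomial time. □

## Appendix E. Proof of Proposition 4

The lower bound is Proposition 1. For the upper bound, we may lower all contact limits to $M$. Fix $K\in\{1,\dots,M\}$ and put

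$$\mu=\frac{M+1}{M-K+1},\qquad T=\left\lceil\bigl(3(M+1)^3\bigr)^{1/K}\mu T_0\right\rceil .$$

Then

$$T^k\ge3(M+1)^3(\mu T_0)^k\qquad\text{for all }k\ge K. \tag{11}$$

Let $N=\Delta-1$, $\theta=1/T_0$ and $Y\sim\mathrm{Bin}(N,\theta)$. By (3) and $\lambda(T_0)\le\delta$,

$$\Pr[Y\ge M]\le(M+1)\delta,\qquad 1-\delta\le\mathbb E\left[\frac{M}{Y+1}\right]\le\frac{MT_0}{\Delta}. \tag{12}$$

The last step uses $\mathbb E[1/(Y+1)]=(1-(1-\theta)^\Delta)/(\Delta\theta)$.

*Case 1: $\delta\le1/(M+1)$.* Define

$$\varphi(k)=\theta^k\binom Nk\Big/\binom Mk,\qquad k=0,\dots,M.$$

Let the minimum $\varphi^*$ be attained at $k^*$. Note that $0<\varphi^*\le\varphi(0)=1$.

In $N$ trials with success probability $\theta$, the event $Y<M$ means that failure number $N-M+1$ occurs at trial $N-k+1$ for some $k\in\{1,\dots,M\}$. Using $\binom NM\binom Mk=\binom Nk\binom{N-k}{M-k}$, we obtain

$$\Pr[Y<M]=\sum_{k=1}^M\binom{N-k}{M-k}\theta^{M-k}(1-\theta)^{N-M+1}=(1-\theta)\sum_{k=1}^M\frac{\Pr[Y=M]}{\varphi(k)}\le\frac{M\Pr[Y\ge M]}{\varphi^*}.$$

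Adding $\Pr[Y\ge M]\le\Pr[Y\ge M]/\varphi^*$ and using (12) gives

$$\varphi^*\le(M+1)\Pr[Y\ge M]\le(M+1)^2\delta.$$

In this case (12) also gives $\Delta\le(M+1)T_0$. For $0\le s<K$, therefore,

$$\frac{\varphi(s+1)}{\varphi(s)}=\frac{(N-s)\theta}{M-s}\le\mu.$$

Take $k=\max\{k^*,K\}$. Since $\mu\ge1$, we have $\varphi(k)\le\mu^k(M+1)^2\delta$. Furthermore, $D_k\le T_0^k\varphi(k)$, so by (11),

$$3(k+1)D_k/\delta\le3(M+1)^3(\mu T_0)^k\le T^k.$$

Proposition 3 now supplies an integral schedule.

*Case 2: $\delta>1/(M+1)$.* Put $\Delta'=\lceil(1-\delta)\Delta(M+1)/M\rceil$. Then $1\le\Delta'\le\Delta$, and (12) gives $\Delta'-1\le(M+1)T_0$.

Replace each client $i$ with $\Delta_i>\Delta'$ by $\binom{\Delta_i}{\Delta'}$ copies, one for each choice of $\Delta'$ of its lists. A copy has limit $M$ and lies on the chosen lists, with values $v_{ij}/\binom{\Delta_i}{\Delta'}$. Each product retains a total value of at least $\Delta'/\Delta$.

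A schedule of the new instance yields a schedule of the old one by averaging the offers over the copies of each client. Copies that are not on a product's list count as zero. This preserves (1) and the value received by each product.

After rescaling each product's values to sum to 1, the new instance has

$$D_K\le\left(\frac{\Delta'-1}{M-K+1}\right)^K\le(\mu T_0)^K.$$

By (11), Proposition 3 applies with $k=K$ and tolerance $1/(M+1)$. In the original units, each product receives at least

$$\frac{\Delta'}{\Delta}\cdot\frac{M}{M+1}\ge1-\delta.$$

Both cases hold for every $K$, which proves the upper bound. Taking $K=\lceil\sqrt{M\ln(M+1)}\rceil$ gives $\kappa_M=1+O(\sqrt{\log M/M})$. □
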